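\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\bf Faster than Root-$n$ Estimation of Banded Vector Autoregressions with Strongly Correlated Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable banded vector autoregression with $p$ components, $n$ observations and an unknown innovation covariance matrix, which may be dense and singular. The order and bandwidth are fixed, and $(\log p)^3/n$ is small. The squared Frobenius error of row-wise least squares is governed by the trace of the covariance matrix divided by $n$. For sub-Gaussian innovations with bounded variances, and under an identification condition, we construct an estimator for which the $cn$ largest eigenvalues drop out of this trace, where $c>0$ is a constant. Bounds for each row and for the spectral norm are also obtained. Conversely, no estimator can remove more than the $4n$ largest eigenvalues. This holds for every spectrum that is not exponentially ill-conditioned, provided that $p/n$ is large. If the eigenvalues decay like $j^{-\alpha}$ with $\alpha>1$, the minimax rate per coefficient is therefore $n^{-\alpha/2}$. If the rank is at most $cn$, the coefficients are recovered exactly with high probability.
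\end{abstract}

\section{Introduction}

When many time series are recorded at neighbouring sites, two kinds of dependence are present. The past of a series affects the series close to it, while a new shock, such as a weather front or a change in demand, may reach a large part of the system at once. The banded vector autoregression of Guo, Wang and Yao (2016) allows for both. Its coefficient matrices vanish outside a narrow band, and its innovation covariance matrix $\Sigma$ need not have any pattern of zeros. Those authors fit the $p$ equations separately by least squares. From $n$ observations they obtain the rates $(p/n)^{1/2}$ in the Frobenius norm and $(\log p/n)^{1/2}$ in the spectral norm.

Separate fitting ignores $\Sigma$. In an unrestricted autoregression nothing is lost, because all equations have the same regressors. Banding gives each equation its own regressors, so the model becomes a system of seemingly unrelated regressions (Zellner, 1962), in which correlation between the errors is informative. The classical way to use this information is to weight by an estimate of $\Sigma^{-1}$. However, the model is intended for $p\gg n$, where a general $\Sigma$ cannot be estimated consistently. This paper asks how much of the information can nevertheless be used.

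Let $\mu_1\ge\cdots\ge\mu_p$ be the eigenvalues of $\Sigma$, and put
\[
T(x)=\sum_{j>x}\mu_j .
\]
The squared Frobenius error of least squares is of order $T(0)/n$. We propose an estimator whose squared error is at most of order $T(cn)/n$. In other words, a number of principal components proportional to the sample size can be removed from the noise, although they are unknown and need not be separated from the others by a gap. We assume a fixed order and bandwidth, geometric stability, sub-Gaussian innovations with bounded variances, and that $(\log p)^3/n$ is small. We also need an identification condition: a change in the coefficients must remain visible after the leading principal components of $\Sigma$ are projected out. Some such condition is necessary. We verify ours for a class of heterogeneous autoregressions driven by spatially smooth shocks.

We then show that the result cannot be improved, apart from constant factors in the error and in the argument of $T$. Suppose that $p/n$ is large, and fix any spectrum with average one whose smallest element is not exponentially small in $n$. Over the Gaussian models with this spectrum that satisfy our conditions, the minimax squared error is at least of order $T(4n)/n$. This remains so if the spectrum and the first $n$ eigenvectors are revealed. For $\mu_j\asymp pj^{-\alpha}$ with $\alpha>1$, the minimax squared error is thus of order $p/n^{\alpha}$, and least squares loses a power of $n$.

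For stable processes, existing results on banded autoregressions give at best the rate $n^{-1/2}$ per coefficient; see Zheng and Cheng (2021) for finite-sample theory under linear restrictions, and Wang and Tsay (2023) for heavy-tailed data. For large systems of seemingly unrelated regressions, Tan, Chiong and Moon (2021) assume that $\Sigma^{-1}$ is sparse, and Fan et al.\ (2020) use a penalized quasi-likelihood. Jain and Tewari (2015) analyse alternating estimation of coefficients and covariance when there are more observations than equations. Pesaran (2006) and Bai (2009) remove a fixed number of common factors from panel regressions. Freeman and Weidner (2023) use a growing number of factors to estimate a slope shared by all units. Here each equation has its own coefficients, $p$ may greatly exceed $n$, and the upper and lower bounds are given spectrum by spectrum. Our algorithm combines iterated generalized least squares (Oberhofer and Kmenta, 1974) with a decreasing ridge parameter, a device used in low-rank matrix recovery by Fornasier, Rauhut and Ward (2011) and Mohan and Fazel (2012). Eigenvalue tail sums play a related role in the theory of interpolating regression (Bartlett et al., 2020).

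\section{Methodology}

\subsection{Banded vector autoregressive models}

We observe $y_{1-d},\ldots,y_n$ from the stationary $p$-dimensional process
\begin{equation}\label{model}
y_t=A_1y_{t-1}+\cdots+A_dy_{t-d}+\varepsilon_t=Ax_t+\varepsilon_t ,
\end{equation}
where $A=(A_1,\ldots,A_d)$ and $x_t=(y_{t-1}^\T,\ldots,y_{t-d}^\T)^\T$. The $(i,j)$-th element of each $A_l$ is zero for $|i-j|>k_0$. The integers $d\ge1$ and $k_0\ge0$ are fixed and known. Let $\BB$ be the linear space of $p\times pd$ matrices with this pattern of zeros. We write $\Sigma=(\sigma_{ij})=\var(\varepsilon_t)$ and $\Gamma=\var(x_t)$.

\subsection{Estimating the coefficient matrices}

Put $n_0=\lfloor n/3\rfloor$. For $a=1,2,3$, the $a$-th subsample consists of the times $(a-1)n_0<t\le an_0$. Let $Y_a$ and $X_a$ be the matrices with rows $n_0^{-1/2}y_t^\T$ and $n_0^{-1/2}x_t^\T$ at these times. For a positive definite $p\times p$ matrix $W$, define the weighted least squares estimator
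\[
B_a(W)=\arg\min_{B\in\BB}\big\|(Y_a-X_aB^\T)W^{1/2}\big\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm and ties are broken by minimum norm. Taking $W=I$ gives row-wise least squares. Our procedure depends on an integer $m$, which limits the number of directions that are downweighted.

\medskip\noindent
{\it Step} 1. Set $B=B_2(I)$. Let $\lambda$ be the smallest integer power of $2$ exceeding $2\|Y_1\|_F^2$.

\medskip\noindent
{\it Step} 2. Compute
\begin{equation}\label{weight}
R=Y_1-X_1B^\T,\qquad W=\lambda(R^\T R+\lambda I)^{-1}.
\end{equation}
If $\tr(I-W)>m/30$, go to Step 3. Otherwise replace $B$ by $B_2(W)$ and $\lambda$ by $\lambda/2$, and repeat Step 2.

\medskip\noindent
{\it Step} 3. Return $\wh A=B_3(W)$.

\medskip\noindent
If Step 3 is never reached, $\wh A$ is the limit of the iterates $B$, or zero if there is no limit. We write $\wh A=(\wh A_1,\ldots,\wh A_d)$.

\medskip\noindent
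{\bf Remark 1}. The residuals contain the current estimation error as well as the innovations. If $\lambda$ were made small at once, $W$ could treat this error as one more common shock and suppress the directions needed to correct it. Halving $\lambda$ avoids this. We show that $\|B-A\|_F^2\le\lambda$ at every pass, so the ridge term always dominates the error. The three-way split and the numerical constants are chosen to simplify the proofs, and we have not tuned them for practical use.

\section{Theoretical properties}

\subsection{Regularity conditions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm of a matrix, and put $\ell=\log\max(p,n)$. Fix orthonormal eigenvectors $u_1,\ldots,u_p$ of $\Sigma$ corresponding to $\mu_1\ge\cdots\ge\mu_p\ge0$. When eigenvalues coincide, any choice may be used. Let $Q_m=\sum_{j>m}u_ju_j^\T$, and let $\wt A$ be the $pd\times pd$ companion matrix of (\ref{model}).

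\medskip\noindent
{\it Condition} 1. There are constants $C_0>0$ and $\delta\in(0,1)$ such that $\|\wt A^j\|_2\le C_0\delta^j$ for all $j\ge0$.

\medskip\noindent
{\it Condition} 2. The $\varepsilon_t$ are independent and identically distributed with mean zero. There are constants $\kappa_2$ and $\nu$ such that $\max_i\sigma_{ii}\le\kappa_2$ and $E\exp(z^\T\varepsilon_t)\le\exp(\nu z^\T\Sigma z/2)$ for all $z\in\mathbb R^p$.

\medskip\noindent
{\it Condition} 3. There is a constant $\kappa_1>0$ such that
\[
E\|Q_m\Delta x_t\|^2\ge\kappa_1\|\Delta\|_F^2\qquad\text{for all }\Delta\in\BB .
\]

These conditions allow $\mu_1$ to be of order $p$ and $\mu_p$ to be zero. For $m=0$, Condition 3 says that the regressors within each equation are not collinear. It becomes stronger as $m$ increases, and it then requires that a change in the coefficients cannot be imitated by the $m$ leading principal components of the innovations. To see why a restriction is needed, take $d=1$, $k_0=0$, $A=aI$ and $\sigma_{ij}=1$ for all $i,j$. Then $T(1)=0$, but all components equal the same scalar autoregression, and with Gaussian innovations $a$ cannot be estimated faster than $n^{-1/2}$. Section 5 gives sufficient conditions for Condition 3.

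Throughout, $c$ and $C$ denote small and large positive constants. They depend only on $d$, $k_0$ and the constants in the conditions assumed, and may differ between occurrences.

\subsection{Convergence rates}

The bounds involve the innovation variances after the large eigenvalues have been capped. Define
\[
T_*=T(m/400),\qquad \bar\Sigma=(\bar\sigma_{ij})=\sum_{j=1}^p\min(\mu_j,T_*/m)\,u_ju_j^\T .
\]
Then $\bar\sigma_{ii}\le\sigma_{ii}$ for every $i$, and $\tr\bar\Sigma\le2T_*$.

\begin{theorem}\label{thm1}
Let Conditions 1--3 hold, with $\ell^3\le cn$ and $C\ell\le m\le cn$. With probability at least $1-C/\max(p,n)$,
\[
\|\wh A-A\|_F^2\le C\,\frac{T_*}{n},
\]
and, for every $i$, the $i$-th row of $\wh A-A$ has squared norm at most $C\bar\sigma_{ii}\ell/n$. On the same event,
\[
\max_{1\le l\le d}\|\wh A_l-A_l\|_2^2\le C\max_i\bar\sigma_{ii}\,\frac{\ell}{n}.
\]
In particular, $\wh A=A$ on this event if $\Sigma$ has rank at most $m/400$.
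\end{theorem}

Replacing $\bar\Sigma$ by $\Sigma$, and $T_*$ by $\tr\Sigma$, gives the rates of Guo, Wang and Yao (2016). The next result shows that least squares does not share the improvement.

\begin{proposition}\label{prop1}
Let Conditions 1--3 hold for some $m\ge0$, and let $\ell^3\le cn$. The row-wise least squares estimator $\wh A_{\rm LS}$, computed from the whole sample, satisfies
\[
\pr\big(\|\wh A_{\rm LS}-A\|_F^2\ge c\,n^{-1}\tr\Sigma\big)\ge c .
\]
\end{proposition}

\noindent
{\bf Remark 2}. Guo, Wang and Yao (2016) assume that all eigenvalues of $\var(y_t)$ exceed some $\kappa>0$. For $p\gg n$ this assumption excludes the faster rates. Indeed, write $y_t=\sum_{l\ge0}\Phi_l\varepsilon_{t-l}$. The contribution to $\var(y_t)$ from the first $L$ lags and the first $r$ principal components of $\Sigma$ has rank at most $Lr$. The remainder has trace at most $CT(r)+C\delta^{2L}p$, which must therefore be at least $\kappa(p-Lr)$. Taking $L$ to be a large constant shows that $T(r)$ is of order $p$ whenever $r/p$ is small. Condition 3 involves only banded linear combinations, and it permits $\var(y_t)$ to be singular.

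\section{Minimax optimality}

The lower bound is local. It starts from an arbitrary model, moves the coefficients slightly, and rotates only the eigenvectors beyond the $n$-th.

\begin{theorem}\label{thm2}
Let $A^\circ\in\BB$ satisfy Condition 1. Let $\Sigma^\circ$ have eigenvalues $\mu_1\ge\cdots\ge\mu_p>0$ and diagonal elements at most $\kappa_2$. Suppose that $p\ge5n$ and $\log(\tr\Sigma^\circ/\mu_p)\le cn$. For every estimator $\check A$ there is a stationary Gaussian model (\ref{model}) such that
\begin{quote}
{\rm (i)} $A$ differs from $A^\circ$ only on the diagonal of $A_1$, and there by at most $\{T(4n)/(np)\}^{1/2}$ in each element;

{\rm (ii)} $\Sigma$ has the same eigenvalues and the same first $n$ eigenvectors as $\Sigma^\circ$;

{\rm (iii)} $\pr\{\|\check A_1-A_1\|_F^2\ge c\,T(4n)/n\}\ge c$.
\end{quote}
\end{theorem}

To obtain a minimax statement, the models used in the lower bound must also satisfy the conditions of the upper bound. This can be arranged for every spectrum. For $\mu=(\mu_1,\ldots,\mu_p)$, let $\mathcal P(\mu)$ be the set of Gaussian models (\ref{model}) in which $\Sigma$ has eigenvalues $\mu$ and Conditions 1--3 hold, the last with $m=n$.

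\begin{theorem}\label{thm3}
There are values of the constants in Conditions 1--3, depending only on $d$ and $k_0$, for which the following holds. Let $p\ge Cn$ and $\ell^3\le cn$. Let $\mu_1\ge\cdots\ge\mu_p\ge e^{-cn}$ have sum $p$. If $\wh A$ is computed with $m=\lfloor c_0n\rfloor$ for a small constant $c_0>0$, then
\[
\sup_{\mathcal P(\mu)}\pr\Big\{\|\wh A-A\|_F^2>C\,\frac{T(cn)}{n}\Big\}\le\frac Cp ,
\]
whereas
\[
\inf_{\check A}\sup_{\mathcal P(\mu)}\pr\Big\{\|\check A-A\|_F^2\ge c\,\frac{T(4n)}{n}\Big\}\ge c .
\]
The estimator $\wh A$ does not depend on $\mu$, while $\check A$ may do so.
\end{theorem}

\noindent
{\bf Remark 3}. The two bounds have the same order whenever $T(cn)\asymp T(4n)$, as for polynomially decaying eigenvalues. For faster decay they agree after the sample size is changed by a constant factor. The lower bound uses the fact that the remaining eigenvectors are unrestricted. It does not apply to submodels in which, for example, $\Sigma^{-1}$ is known to be sparse.

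\section{Examples}

Condition 3 holds when the leading principal components vary slowly from one series to the next, while neighbouring series have different dynamics. Put $q=2k_0+1$. Fix pairwise coprime real polynomials $\phi_1,\ldots,\phi_{2q}$ of degree $d$, with $\phi_j(0)=1$ and no zeros in $|z|\le1$. Let $A^\circ$ consist of the diagonal matrices defined by
\begin{equation}\label{base}
I-A_1^\circ z-\cdots-A_d^\circ z^d=\mathrm{diag}\{\phi_1(z),\ldots,\phi_{2q}(z),\phi_1(z),\ldots\}.
\end{equation}

\begin{proposition}\label{prop2}
Let $p\ge2q$ and $0<\kappa_0\le\sigma_{ii}\le\kappa_2$ for all $i$. There is $\epsilon_0>0$ such that Conditions 1 and 3 hold whenever $A\in\BB$ is elementwise within $\epsilon_0$ of $A^\circ$ and
\begin{equation}\label{smooth}
\sum_{i=1}^{p-q}(z_{i+q}-z_i)^2\le\epsilon_0^2\|z\|^2\qquad\text{for all }z\in\mathrm{span}(u_1,\ldots,u_m).
\end{equation}
The constants $\epsilon_0$, $C_0$, $\delta$ and $\kappa_1$ depend only on the polynomials, $\kappa_0$ and $\kappa_2$.
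\end{proposition}

Take such an $A$. Let the innovations be Gaussian with a circulant correlation matrix whose eigenvalues do not increase with the absolute frequency, so that the shocks form a stationary field on a circle. The $u_j$ may be taken to be the real Fourier basis in order of frequency, and (\ref{smooth}) holds once $\pi qm/p\le\epsilon_0$. Hence, for $p\ge Cn$ and $\ell^3\le cn$, Theorem \ref{thm1} applies with $m\asymp n$. Since $\bar\Sigma$ is also circulant, $\bar\sigma_{ii}\le2T_*/p$. The estimator does not use the circulant structure.

Suppose first that $\mu_j\asymp pj^{-\alpha}$ with $\alpha>1$, as for a field of finite smoothness. Then
\[
\|\wh A-A\|_F=O_P\{(p/n^{\alpha})^{1/2}\},\qquad
\|\wh A_l-A_l\|_2=O_P\{(\log p/n^{\alpha})^{1/2}\}.
\]
For $\alpha=2$, which corresponds to shocks as rough as a Brownian path, the root mean squared error of the coefficients is already of order $1/n$ at most.

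As a second example, suppose that $\mu_{r+1}\le s^2$ for some $r\le cn$. There are then $r$ common shocks of arbitrary strengths and a remainder of size $s$. The two errors are $O_P\{s(p/n)^{1/2}\}$ and $O_P\{s(\log p/n)^{1/2}\}$. Neither $r$ nor a gap in the spectrum is needed to compute the estimator, and $s=0$ gives exact recovery.

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\noindent
Sections A.1--A.3 prove Theorems 1--3, and Section A.4 proves the two propositions. Four technical lemmas are stated and proved in Section A.5.

\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorem 1}

{\it Notation.} An event holds with high probability if its complement has probability at most $Ce^{-10\ell}$. The exponent can be increased by changing the constants, so polynomially many such events may be intersected. The assumption $\ell^3\le cn$ forces $n$ to be large. Let $\cF_t=\sigma(\varepsilon_s:s\le t)$. The symbol $\preceq$ denotes the ordering of symmetric matrices, $\langle\cdot,\cdot\rangle$ the Frobenius inner product, and $e_j$ a coordinate vector. We abbreviate $M+\lambda I$ to $M+\lambda$. Put
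\[
Z_a=Y_a-X_aA^\T,\qquad S_a=Z_a^\T Z_a,\qquad \wh\Gamma_a=X_a^\T X_a .
\]

Let $\cB$ be the orthogonal projection onto $\BB$. Let $N_i$ be the set of columns allowed in row $i$, so that $|N_i|\le d(2k_0+1)$, and write $\Delta_i$ for the $i$-th row of $\Delta$. If $M$ has $pd$ columns, each of norm at most $b$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{col}
\|M\Delta^\T\|_F\le Cb\|\Delta\|_F,\qquad \|\cB(N^\T M)\|_F\le Cb\|N\|_F
\end{equation}
for all $\Delta\in\BB$ and all conformable $N$ with $p$ columns.

For $M\succeq0$ and $\lambda>0$, let $h(M,\lambda)=\tr\{M(M+\lambda)^{-1}\}$. This function is increasing and subadditive in $M$, and is at most $\tr M/\lambda$. Define
\[
\lambda_0=\inf\{\lambda>0:h(\Sigma,\lambda)\le m/2\},\qquad
\lambda_1=\inf\{\lambda>0:h(\Sigma,\lambda)\le m/200\}.
\]
Each eigenvalue exceeding $\lambda$ contributes more than $1/2$ to $h(\Sigma,\lambda)$. Also $h(\Sigma,\lambda)\le m/400+T_*/\lambda$. Therefore
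\begin{equation}\label{levels}
\mu_{m+1}\le\lambda_0\le\lambda_1\le400\,T_*/m .
\end{equation}
Let $\mathcal G$ be the set of integer powers of $2$ that are at least $\lambda_0$, and put $\eta=(m/n)^{1/2}$. Finally, let $w_i(\lambda)=\lambda(\Sigma+\lambda)^{-1}e_i$, $b_i(\lambda)=e_i-w_i(\lambda)$ and
\[
v_i(\lambda)=\|\Sigma^{1/2}w_i(\lambda)\|^2+\lambda\|b_i(\lambda)\|^2=e_i^\T\lambda\Sigma(\Sigma+\lambda)^{-1}e_i .
\]
The function $v_i$ is nondecreasing and satisfies $v_i(\lambda/2)\ge v_i(\lambda)/2$. By (\ref{levels}), $v_i(\lambda)\le400\bar\sigma_{ii}$ for $\lambda\le\lambda_1$.

\medskip\noindent
{\it Stochastic bounds for the iteration.} We work on the events of Lemmas \ref{lem1} and \ref{lem2}. In particular, the columns of each $X_a$ have norm at most $C$. Lemma \ref{lem1}(ii), applied to matrices with one nonzero row, shows that the block of $\wh\Gamma_a$ indexed by $N_i$ has smallest eigenvalue at least $c$.

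Apply Lemma \ref{lem3}(i) with $u=C\ell$, first to $M=e_i^\T$ and then to $M=(\Sigma+\lambda_0)^{-1/2}$. If $\lambda_0=0$, the inverse is taken on the range of $\Sigma$, which contains the innovations almost surely. Since $\ell\le m$, with high probability
\begin{equation}\label{cross}
(e_i^\T Z_2^\T X_2e_j)^2\le C\sigma_{ii}\ell/n,\qquad
\|(\Sigma+\lambda)^{-1/2}Z_2^\T X_2e_j\|\le C\eta
\end{equation}
for all $i$, $j$ and $\lambda\in\mathcal G$. Here we used that the last norm decreases in $\lambda$.

Let $W_\lambda=\lambda(S_1+\lambda)^{-1}$, which is $\cF_{n_0}$-measurable. We claim that, with high probability,
\begin{equation}\label{score}
\|\cB(W_\lambda Z_2^\T X_2)\|_F\le C\eta\lambda^{1/2}\qquad\text{for all }\lambda\in\mathcal G .
\end{equation}
Lemma \ref{lem2}(i) gives $\tr(W_\lambda\Sigma W_\lambda)\le\tr(W_\lambda\Sigma)\le2\lambda h(\Sigma,\lambda)\le\lambda m$. It also gives $\Sigma\preceq2S_1+\lambda_0$. Hence
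\[
\pi_\lambda:=\lambda^{-1}\|W_\lambda\Sigma W_\lambda\|_2\le2\max_j\frac{\lambda s_j}{(s_j+\lambda)^2}+\frac{\lambda_0}{\lambda},
\]
where the $s_j$ are the eigenvalues of $S_1$. At most $n$ of these are nonzero, so $\pi_\lambda\le3/2$ and $\sum_{\lambda\in\mathcal G}\pi_\lambda\le Cn$. If $\pi_\lambda=0$, the left side of (\ref{score}) vanishes almost surely. Otherwise use Lemma \ref{lem3}(ii) with $u=C\ell+\log(2/\pi_\lambda)$. Then $u\pi_\lambda\le C\ell$, and the failure probabilities sum to at most $Cne^{-C\ell}$. This proves (\ref{score}).

\medskip\noindent
{\it One pass through Step 2.} Let $\Delta=B-A$. We show by induction that, whenever Step 2 is entered with $\lambda\in\mathcal G$,
\begin{equation}\label{inv}
\|\Delta\|_F^2\le\lambda,\qquad\|\Delta_i\|^2\le Kv_i(\lambda)\quad(i=1,\ldots,p),
\end{equation}
where $K\ge1$ is a constant chosen below. Until that choice is made, $c$ and $C$ do not depend on $K$.

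Initially $\lambda\ge\tr\Sigma$ by Lemma \ref{lem1}(i). Thus $\lambda\in\mathcal G$ and $v_i(\lambda)\ge\sigma_{ii}/2$. By (\ref{cross}), the initial estimator satisfies $\|\Delta_i\|^2\le C\sigma_{ii}\ell/n\le\sigma_{ii}/2$, so (\ref{inv}) holds.

Suppose that (\ref{inv}) holds at some $\lambda\in\mathcal G$. Put $D=X_1\Delta^\T$, so that $R=Z_1-D$ and $\|D\|_F^2\le C\lambda$. We have
\begin{equation}\label{RS}
R^\T R\preceq2S_1+2D^\T D,\qquad S_1\preceq2R^\T R+2D^\T D .
\end{equation}
With Lemma \ref{lem2}(i) and (\ref{levels}), this gives
\begin{equation}\label{Wb}
c(\Sigma+\lambda)\preceq R^\T R+\lambda\preceq C(\Sigma+\lambda),\qquad
cQ_m\preceq W\preceq C\lambda(\Sigma+\lambda)^{-1}.
\end{equation}
The new error $\Delta'=B_2(W)-A$ satisfies the normal equations
\begin{equation}\label{normal}
\cB(W\Delta'\wh\Gamma_2)=\cB(WZ_2^\T X_2).
\end{equation}
Take the inner product with $\Delta'$. By (\ref{Wb}) and Lemma \ref{lem1}(ii),
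\[
c\|\Delta'\|_F^2\le\langle\Delta',W_\lambda Z_2^\T X_2\rangle+\tr\{(W-W_\lambda)Z_2^\T X_2\Delta'^\T\}.
\]
The first term on the right is at most $C\eta\lambda^{1/2}\|\Delta'\|_F$ by (\ref{score}). For the second, the identity $S_1-R^\T R=D^\T Z_1+R^\T D$ yields
\[
W-W_\lambda=F(S_1+\lambda)^{-1/2},\qquad F=W(D^\T Z_1+R^\T D)(S_1+\lambda)^{-1/2}.
\]
Since $\|W\|_2\le1$, $\|Z_1(S_1+\lambda)^{-1/2}\|_2\le1$ and $\|WR^\T\|_2\le\lambda^{1/2}$, we have $\|F\|_F\le2\|D\|_F\le C\lambda^{1/2}$. By Lemma \ref{lem2}(i), (\ref{cross}) and (\ref{col}),
\[
\|(S_1+\lambda)^{-1/2}Z_2^\T X_2\Delta'^\T\|_F\le C\eta\|\Delta'\|_F .
\]
Consequently,
\begin{equation}\label{frob}
\|\Delta'\|_F\le C\eta\lambda^{1/2}.
\end{equation}
For $\eta$ small enough, $\|\Delta'\|_F^2\le\lambda/2$.

Now fix $i$, and write $w$, $b$ and $v$ for $w_i(\lambda)$, $b_i(\lambda)$ and $v_i(\lambda)$. Lemma \ref{lem2}(ii) and (\ref{inv}) give
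\[
\|Rw\|\le\|Z_1w\|+\|De_i\|+\|D\|_F\|b\|\le C(Kv)^{1/2}.
\]
Let $f=We_i-w=Wb-(R^\T R+\lambda)^{-1}R^\T Rw$. By (\ref{Wb}),
\begin{equation}\label{fb}
\|(\Sigma+\lambda)^{1/2}f\|\le C\|(R^\T R+\lambda)^{1/2}f\|\le C(\lambda^{1/2}\|b\|+\|Rw\|)\le C(Kv)^{1/2}.
\end{equation}
Put $r_i=(I-W)e_i=b-f$. It follows that
\begin{equation}\label{rb}
\|r_i\|\le C(Kv/\lambda)^{1/2},\qquad\|\Sigma^{1/2}We_i\|\le C(Kv)^{1/2}.
\end{equation}
The $i$-th row of (\ref{normal}) can be written as
\begin{equation}\label{row}
\Delta_i'\wh\Gamma_2e_j=r_i^\T\Delta'\wh\Gamma_2e_j+(We_i)^\T Z_2^\T X_2e_j\qquad(j\in N_i).
\end{equation}
The elements of $\wh\Gamma_2$ are bounded. By (\ref{col}), (\ref{frob}) and (\ref{rb}), the first term on the right is therefore at most $C\eta(Kv)^{1/2}$ in absolute value. In the second term write $We_i=w+f$. By (\ref{cross}) and (\ref{fb}), it is at most $C\|Z_2w\|+C\eta(Kv)^{1/2}$ in absolute value. Using Lemma \ref{lem2}(ii) again, we obtain
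\[
\|\Delta_i'\|\le C_1(1+\eta K^{1/2})v^{1/2},
\]
where $C_1\ge1$ does not depend on $K$. Choose $K=8C_1^2$ and require $\eta\le K^{-1/2}$. Then $\|\Delta_i'\|^2\le Kv/2\le Kv_i(\lambda/2)$, which completes the induction.

\medskip\noindent
{\it The stopping rule.} We have $\tr(I-W)=h(R^\T R,\lambda)$. By (\ref{RS}),
\[
h(S_1,\lambda)/2-C\le\tr(I-W)\le2h(S_1,\lambda)+C .
\]
Suppose that $\lambda_0>0$, and let $\lambda'<2\lambda_0$ be the smallest element of $\mathcal G$. Then $h(\Sigma,\lambda')\ge m/4$, so $h(S_1,\lambda')\ge m/12$ by Lemma \ref{lem2}(iii). If $\lambda'$ is reached, then $\tr(I-W)\ge m/24-C>m/30$, because $m$ is large. Thus the iteration never leaves $\mathcal G$. This is trivially true if $\lambda_0=0$.

For $\lambda\ge\lambda_1$ we have $h(S_1,\lambda)\le3m/200$. If $\lambda_1>0$, this follows from Lemma \ref{lem2}(iii) at $\lambda_1$. If $\lambda_1=0$, it holds because $S_1$ has rank at most $m/200$. For such $\lambda$, $\tr(I-W)\le3m/100+C\le m/30$, and the iteration continues.

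There are therefore two possibilities. If the iteration never stops, (\ref{inv}) shows that $\wh A=A$, and the proof is finished. Otherwise it stops at some $\lambda\in\mathcal G$ with $\lambda<\lambda_1$, and the final $W$ satisfies (\ref{Wb}) and (\ref{rb}). The events used so far belong to $\cF_{2n_0}$.

\medskip\noindent
{\it Step 3.} Now let $\Delta=\wh A-A$ and $g=\cB(WZ_3^\T X_3)$. Define self-adjoint operators on $\BB$ by $H(B)=\cB(WB\Gamma)$ and $\wh H(B)=\cB(WB\wh\Gamma_3)$. By (\ref{Wb}), Condition 3 and Lemma \ref{lem1}(ii), both have smallest eigenvalue at least $c$. The normal equations are $\wh H(\Delta)=g$. From (\ref{Wb}) and $W\preceq I$,
\[
\tr(W\Sigma W)\le C\lambda m,\qquad\|W\Sigma W\|_2\le C\lambda .
\]
Lemma \ref{lem3}(ii) and (\ref{levels}) give, with high probability,
\[
\|\Delta\|_F^2\le C\|g\|_F^2\le C\lambda m/n\le CT_*/n .
\]

For the bounds on the rows, let $B_{ij}=H^{-1}\{\cB(r_ie_j^\T\Gamma)\}$ for $j\in N_i$. This matrix is $\cF_{2n_0}$-measurable, and $\|B_{ij}\|_F\le C\|r_i\|$ by (\ref{col}). We have $r_i^\T\Delta\Gamma e_j=\langle\Delta,H(B_{ij})\rangle$. The analogue of (\ref{row}) thus becomes
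\[
\Delta_i\wh\Gamma_3e_j=r_i^\T\Delta(\wh\Gamma_3-\Gamma)e_j+\langle\Delta,(H-\wh H)(B_{ij})\rangle+\langle g,B_{ij}\rangle+(We_i)^\T Z_3^\T X_3e_j .
\]
With high probability, each of the first three terms is at most $C\|r_i\|(\lambda\ell/n)^{1/2}$ in absolute value. This follows from $\|\Delta\|_F\le C\lambda^{1/2}$ together with Lemma \ref{lem1}(i), Lemma \ref{lem1}(iii) and Lemma \ref{lem3}(iii), respectively. By Lemma \ref{lem3}(i), the last term is at most $C\|\Sigma^{1/2}We_i\|(\ell/n)^{1/2}$ in absolute value. Hence (\ref{rb}) yields, for all $i$,
\[
\|\Delta_i\|^2\le Cv_i(\lambda)\ell/n\le C\bar\sigma_{ii}\ell/n .
\]
Finally, the squared spectral norm of a matrix with bandwidth $2k_0+1$ is at most $2k_0+1$ times its largest squared row norm. \hfill$\Box$

\section{Proof of Theorem 2}

Write $T=T(4n)$ and $\rho^2=T/(np)$, so that $\rho^2\le\kappa_2/n$. The assumptions force $n$ to be large. We place a prior on the model. Let $A_1=A_1^\circ+\mathrm{diag}(\theta_1,\ldots,\theta_p)$ and $A_l=A_l^\circ$ for $l>1$. The $\theta_i$ are independent with density $\rho^{-1}\cos^2\{\pi\theta/(2\rho)\}$ on $[-\rho,\rho]$, whose Fisher information is $\pi^2/\rho^2$. Expanding the powers of the companion matrix shows that Condition 1 holds with $\delta$ replaced by $\delta+C_0\rho\le\delta':=(1+\delta)/2$. Independently of $\theta$, let
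\begin{equation}\label{prior}
\Sigma=\sum_{j\le n}\mu_ju_ju_j^\T+U\Lambda U^\T,\qquad\Lambda=\mathrm{diag}(\mu_{n+1},\ldots,\mu_p).
\end{equation}
Here $u_1,\ldots,u_n$ are the first eigenvectors of $\Sigma^\circ$, and the columns of $U$ are a uniformly distributed orthonormal basis of their orthogonal complement. Every model so obtained satisfies (i) and (ii).

First consider the process $y_t'$ that is zero for $t\le-n$ and follows (\ref{model}) afterwards, and suppose that $y_t'$ is observed for $-n<t\le n$. Let $Z$ be the $2n\times p$ matrix of the innovations at these times. Let $f$ be its density after $U$ has been integrated out, and put $\xi=-\nabla\log f(Z)$. The map from the data to $Z$ has unit Jacobian. The likelihood of $\theta$ is therefore $f(Z)$, which is smooth and positive, and the score for $\theta_i$ is
\[
s_i=\sum_t\xi_{ti}\,y'_{i,t-1}.
\]
Changing the sign of $\varepsilon_t$ preserves $f$. It changes the sign of row $t$ of $\xi$, and leaves the other rows and all earlier observations unchanged. Hence the terms of $s_i$ are uncorrelated.

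Under (\ref{prior}), Minkowski's inequality gives $(E\sigma_{jj}^2)^{1/2}\le\kappa_2+3^{1/2}\tr\Lambda/(p-n)\le C$. Thus $E\varepsilon_{j,t}^4\le C$, and (\ref{phi}) below gives $E(y'_{i,t})^4\le C$. By Lemma \ref{lem4}, for every $\theta$,
\[
Es_i^2\le\sum_t(E\xi_{ti}^4)^{1/2}\{E(y'_{i,t-1})^4\}^{1/2}\le Cnp/T=C\rho^{-2}.
\]

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of a scalar parameter from below by the reciprocal of the sum of the average Fisher information and the information in the prior. Applying it conditionally on the other coordinates gives $E(\check\theta_i-\theta_i)^2\ge c\rho^2$ for any estimator. We may assume that $|\check\theta_i|\le\rho$, since truncation reduces the error. Then $\|\check\theta-\theta\|^2$ is at most $4p\rho^2$ and has mean at least $cp\rho^2$. It follows that
\begin{equation}\label{bayes}
\pr(\|\check\theta-\theta\|^2\ge cT/n)\ge c,
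\end{equation}
where the probability includes the prior.

We now pass to the stationary model. Fix $\theta$ and $U$, and drive $y_t$ and $y_t'$ by the same innovations. Let $y$ and $y'$ be the stacked vectors for $1-d\le t\le n$. The difference $y-y'$ depends only on the innovations up to time $-n$. It is thus independent of $y'$, and $E\|y-y'\|^2\le C\delta'^{2n}\tr\Sigma$. The linear map from $(y_t':-n<t\le n)$ to its innovations has bounded spectral norm, so $\var(y')\succeq c\mu_pI$. Conditioning on $y-y'$, we see that the total variation distance between the laws of $y$ and $y'$ is at most $C\delta'^n(\tr\Sigma/\mu_p)^{1/2}$. This is exponentially small in $n$. Hence (\ref{bayes}) also holds, with a smaller constant, for estimators based on the stationary sample. Take $\check\theta$ to be the diagonal of $\check A_1-A_1^\circ$. Some model in the support of the prior then satisfies (iii). \hfill$\Box$

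\section{Proof of Theorem 3}

Fix the polynomials in (\ref{base}). Take $\nu=1$, $\kappa_0=1/3$ and $\kappa_2=3$, and take the other constants from Proposition \ref{prop2}. Condition 3 with $m=n$ implies the same condition for every smaller $m$. The upper bound therefore follows from Theorem \ref{thm1}.

For the lower bound, use the prior of Section A.2 with $A^\circ$ given by (\ref{base}) and $\Sigma^\circ=\sum_j\mu_ju_ju_j^\T$. Here the $u_j$ are the real Fourier basis: $u_1$ is constant, and $u_{2j}$ and $u_{2j+1}$ are the cosine and sine of frequency $2\pi j/p$. Their squared elements are at most $2/p$, so the diagonal elements of $\Sigma^\circ$ are at most $2$. In view of (\ref{bayes}), it suffices to show that the prior gives $\mathcal P(\mu)$ probability at least $1-C/p$.

We have $\rho\le n^{-1/2}\le\epsilon_0$. The first $n$ basis vectors have frequencies at most $\pi n/p$, so (\ref{smooth}) holds with $m=n$ once $\pi qn/p\le\epsilon_0$. By Proposition \ref{prop2}, it remains to prove that $1/3\le\sigma_{ii}\le3$ for all $i$.

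The first term in (\ref{prior}) contributes at most $2\{p-T(n)\}/p$ to $\sigma_{ii}$. Pairing sines with cosines shows that it contributes at least
\[
\frac1p\sum_{j\le n,\ j\ \mathrm{odd}}\mu_j\ge\frac{p-T(n)}{2p}.
\]
The contribution of the second term is distributed as $\|Q_ne_i\|^2\,\zeta^\T\Lambda\zeta/\|\zeta\|^2$, where $\zeta\sim N(0,I_{p-n})$ and $1-2n/p\le\|Q_ne_i\|^2\le1$. We have $\|\Lambda\|_2\le p/n$ and $\tr\Lambda=T(n)\le p$. By Bernstein's inequality, with probability at least $1-C/p$ this contribution is within $C\{(\ell/n)^{1/2}+n/p\}\le1/6$ of $T(n)/p$ for all $i$. Adding the two contributions gives the required bounds. \hfill$\Box$

\section{Proofs of Propositions 1 and 2}

\noindent{\bf Proof of Proposition 1.} Let $g=\cB(n^{-1}\sum_{t=1}^n\varepsilon_tx_t^\T)$. By (\ref{mom}) below, the sample second moments of the regressors are bounded with high probability. On that event, the normal equations and (\ref{col}) give $\|g\|_F\le C\|\wh A_{\rm LS}-A\|_F$. Condition 3 implies $\Gamma_{jj}\ge\kappa_1$, so
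\[
E\|g\|_F^2=n^{-1}\sum_i\sigma_{ii}\sum_{j\in N_i}\Gamma_{jj}\ge\kappa_1n^{-1}\tr\Sigma .
\]
Inequality (\ref{mom}) with $r=4$ and Minkowski's inequality give $E\|g\|_F^4\le C(n^{-1}\tr\Sigma)^2$. The result follows from the Paley--Zygmund inequality. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition 2.} Condition 1 holds for $A^\circ$, which consists of scalar autoregressions of finitely many types. The companion matrices of $A$ and $A^\circ$ differ by at most $C\epsilon_0$ in spectral norm. Hence Condition 1 holds uniformly for $A$ when $\epsilon_0$ is small.

Let $x_t^\circ$ be the regressors under $A^\circ$, and define $(\mathcal Dz)_i=z_{i+q}-z_i$ for $i\le p-q$. For $\Delta\in\BB$, rows $i$ and $i+q$ involve disjoint sets of series. The union $J$ of these sets consists of at most $2q$ consecutive indices. Reading the subscripts of $\phi$ modulo $2q$, and writing $\mathsf L$ for the lag operator, we have
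\[
(\mathcal D\Delta x_t^\circ)_i=\sum_{j\in J}\frac{\psi_j(\mathsf L)}{\phi_j(\mathsf L)}\,\varepsilon_{j,t-1}.
\]
The $\psi_j$ have degree less than $d$, and their coefficients are, up to sign, the elements of $\Delta_i$ and $\Delta_{i+q}$ within the band.

Let $\|\cdot\|$ also denote the $\ell_2$ norm of the coefficients of a power series. The functions $z^a/\phi_j(z)$, for $0\le a<d$ and $1\le j\le2q$, are linearly independent, by uniqueness of partial fractions. Their Gram matrix is therefore positive definite. With $(s_{jb})=\Sigma^{1/2}$,
\[
\var\{(\mathcal D\Delta x_t^\circ)_i\}=\sum_{b=1}^p\Big\|\sum_{j\in J}s_{jb}\frac{\psi_j}{\phi_j}\Big\|^2\ge c\sum_{j\in J}\sigma_{jj}\|\psi_j\|^2\ge c\kappa_0(\|\Delta_i\|^2+\|\Delta_{i+q}\|^2).
\]
Since $p\ge2q$, summation over $i$ gives $E\|\mathcal D\Delta x_t^\circ\|^2\ge c\|\Delta\|_F^2$.

With common innovations, $y_t-y_t^\circ=\sum_l\Phi_l(A-A^\circ)x^\circ_{t-l}$. By (\ref{phi}), each coordinate of $x_t-x_t^\circ$ has standard deviation at most $C\epsilon_0$. Also $E\|\Delta x_t\|^2\le C\|\Delta\|_F^2$, and (\ref{smooth}) gives $\|\mathcal Dz\|\le2\|Q_mz\|+\epsilon_0\|z\|$ for all $z$. Therefore
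\[
2(E\|Q_m\Delta x_t\|^2)^{1/2}\ge(c-C\epsilon_0)\|\Delta\|_F ,
\]
which proves Condition 3 for small $\epsilon_0$. \hfill$\Box$

\section{Four technical lemmas and their proofs}

We begin with two facts about linear processes. In the representation $y_t=\sum_{l\ge0}\Phi_l\varepsilon_{t-l}$, the matrix $\Phi_l$ has bandwidth at most $2lk_0+1$ and spectral norm at most $C_0\delta^l$. As in Guo, Wang and Yao (2016), it follows that
\begin{equation}\label{phi}
\max_i\sum_j|(\Phi_l)_{ij}|\le(2lk_0+1)^{1/2}C_0\delta^l\le C\delta_1^l
\end{equation}
for some $\delta_1<1$. Thus $x_t=\sum_{l\ge1}\Psi_l\varepsilon_{t-l}$, where each coordinate of $\Psi_l\varepsilon_t$ has standard deviation at most $C\delta_1^l$. In particular, the elements of $\Gamma$ are bounded. It is here that bandedness removes the need for a bound on $\|\Sigma\|_2$.

For a scalar process $a_t=\sum_{l\ge0}\alpha_l^\T\varepsilon_{t-l}$, put $|a|_*=\sum_l\|\Sigma^{1/2}\alpha_l\|$. Let $b_t=\sum_{l\ge0}\beta_l^\T\varepsilon_{t-l}$ be another such process. Under Condition 2, for $2\le r\le N$,
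\begin{equation}\label{mom}
\Big[E\Big|\frac1N\sum_{t=1}^N\{a_tb_t-E(a_tb_t)\}\Big|^r\Big]^{1/r}\le C|a|_*|b|_*(r/N)^{1/2}.
\end{equation}
To see this, fix $l$ and $l'$. The products $(\alpha_l^\T\varepsilon_{t-l})(\beta_{l'}^\T\varepsilon_{t-l'})$ have sub-exponential norm at most $C\|\Sigma^{1/2}\alpha_l\|\,\|\Sigma^{1/2}\beta_{l'}\|$. Two of them share an innovation only if their times differ by $|l-l'|$, so they can be divided into two families of independent variables. Apply Bernstein's inequality to each family, and sum over $l$ and $l'$ by Minkowski's inequality.

Lemmas \ref{lem1}--\ref{lem3} use the assumptions of Theorem \ref{thm1} and the notation of Section A.1.

\begin{lemma}\label{lem1}
Each of the following holds with high probability, for $a=1,2,3$.

{\rm (i)} All elements of $\wh\Gamma_a-\Gamma$ are at most $C(\ell/n)^{1/2}$ in absolute value, and $2\|Y_1\|_F^2\ge\tr\Sigma$.

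{\rm (ii)} $\|X_a\Delta^\T Q_m\|_F\ge c\|\Delta\|_F$ for all $\Delta\in\BB$.

{\rm (iii)} For given $\cF_{2n_0}$-measurable $B\in\BB$ and $0\preceq W\preceq I$,
\[
\|\cB\{WB(\wh\Gamma_3-\Gamma)\}\|_F\le C(\ell/n)^{1/2}\|B\|_F .
\]
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{mom}) with $r=C\ell$ and Markov's inequality. For its last assertion, note that $Ey_{i,t}^2\ge\max(\kappa_1,\sigma_{ii})$.

For (ii), let $L=\lceil C\ell\rceil$. Let $\bar x_t$ equal $\sum_{l\le L}\Psi_l\varepsilon_{t-l}$ if all coordinates of this vector are at most $C\ell^{1/2}$ in absolute value, and let $\bar x_t=0$ otherwise. For large constants, sub-Gaussian tail bounds show that each coordinate of $x_t-\bar x_t$ has second moment at most $n^{-2}$. They also show that, with high probability, all these coordinates are at most $1/n$ in absolute value for $1\le t\le n$.

By (\ref{col}) and Condition 3, the quadratic forms $\Delta\mapsto\|Q_m\Delta\bar x_t\|^2$ on $\BB$ have largest eigenvalue at most $C\ell$, and their expectation has smallest eigenvalue at least $\kappa_1/2$. They are independent within each residue class of $t$ modulo $L$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$, whose expectation has smallest eigenvalue $\mu$, it states that the smallest eigenvalue is below $\mu/2$ with probability at most $k\exp\{-\mu/(8b)\}$. Over all classes in a subsample, the failure probability is at most $CLp\exp(-cn/\ell^2)$, which is small enough because $\ell^3\le cn$. Hence $n_0^{-1}\sum_t\|Q_m\Delta\bar x_t\|^2\ge\kappa_1\|\Delta\|_F^2/4$ for all $\Delta\in\BB$. Replacing $\bar x_t$ by $x_t$ changes the square root of the left side by at most $C\|\Delta\|_F/n$.

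For (iii), suppose first that $W$ and $B$ are not random. Minkowski's inequality gives
\[
\Big\{\sum_i|(WBx)_i|_*^2\Big\}^{1/2}\le\sum_l\|WB\Psi_l\Sigma^{1/2}\|_F\le\sum_l(E\|B\Psi_l\varepsilon_t\|^2)^{1/2}\le C\|B\|_F .
\]
The $(i,j)$-th element of $WB(\wh\Gamma_3-\Gamma)$ is a centred average of $(WBx_t)_i\,x_{t,j}$. Apply (\ref{mom}) to each element with $j\in N_i$, and add the squares by Minkowski's inequality. The $L_r$ norm of the quantity in (iii) is then at most $C(r/n)^{1/2}\|B\|_F$. Taking $r=C\ell$ proves the claim in this case.

In general, construct $X^*$ in the same way as $X_3$, with the innovations up to time $2n_0$ replaced by independent copies. Then $X^*$ has the same law as $X_3$ and is independent of $\cF_{2n_0}$, so the bound holds for $X^{*\T}X^*$. The elements in row $s$ of $X_3-X^*$ are sub-Gaussian with scale at most $Cn^{-1/2}\delta_1^s$. With high probability, all columns of $X_3-X^*$ therefore have norm at most $C(\ell/n)^{1/2}$. Write
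\[
\wh\Gamma_3-X^{*\T}X^*=X_3^\T(X_3-X^*)+(X_3-X^*)^\T X^*,
\]
and apply both parts of (\ref{col}) to each term.
\end{proof}

\begin{lemma}\label{lem2}
Each of the following holds with high probability, for $a=1,2$.

{\rm (i)} $(\Sigma+\lambda)/2\preceq S_a+\lambda\preceq3(\Sigma+\lambda)/2$ for all $\lambda\ge\lambda_0$.

{\rm (ii)} $\|Z_aw_i(\lambda)\|^2\le Cv_i(\lambda)$ for all $i$ and all positive $\lambda\ge\lambda_0$.

{\rm (iii)} For a given positive $\lambda\ge\lambda_0$, $h(\Sigma,\lambda)/3\le h(S_a,\lambda)\le3h(\Sigma,\lambda)$.
\end{lemma}

\begin{proof}
The vectors $(\Sigma+\lambda_0)^{-1/2}\varepsilon_t$ are sub-Gaussian relative to their covariance matrix, which has norm at most $1$ and trace at most $m/2$. For such vectors, Koltchinskii and Lounici (2017, Theorem 9) show that the sample covariance matrix of $n_0$ observations has spectral norm error at most $C[\{(m+u)/n_0\}^{1/2}+(m+u)/n_0]$ with probability at least $1-e^{-u}$, for $u\ge1$. With $u=C\ell$ this error is at most $1/2$. Hence $\pm(S_a-\Sigma)\preceq(\Sigma+\lambda_0)/2$, which gives (i).

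For a fixed $M\succeq0$, the variable $\varepsilon_t^\T M\varepsilon_t$ has sub-exponential norm at most $C\tr(M\Sigma)$. By Bernstein's inequality, with high probability,
\begin{equation}\label{trace}
\tr(M\Sigma)/2\le\tr(MS_a)\le3\tr(M\Sigma)/2 .
\end{equation}
Taking $M=(\Sigma+\lambda)^{-1}$ and using (i) gives (iii).

If $\lambda_0=0$, part (ii) follows from $S_a\preceq3\Sigma/2$. If $\lambda_0>0$, inequality (\ref{trace}) proves it at $\lambda=\lambda_0$ for all $i$. For larger $\lambda$, put $z=w_i(\lambda)-w_i(\lambda_0)=b_i(\lambda_0)-b_i(\lambda)$. By (i),
\[
\|Z_az\|^2\le\tfrac32(\|\Sigma^{1/2}z\|^2+\lambda_0\|z\|^2)\le3\{v_i(\lambda)+v_i(\lambda_0)\}\le6v_i(\lambda).
\]
The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem3}
Let $a\in\{2,3\}$. Let a matrix $M$ with $p$ columns, $B\in\BB$ and $u>0$ be $\cF_{(a-1)n_0}$-measurable, and put $\omega=\tr(M\Sigma M^\T)+u\|M\Sigma M^\T\|_2$. Given $\cF_{(a-1)n_0}$, the probability that the columns of $X_a$ have norm at most $C$ and a specified one of the following inequalities fails is at most $e^{-u}$:

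{\rm (i)} $\|MZ_a^\T X_ae_j\|^2\le C\omega/n$, for a given $j$;

{\rm (ii)} $\|\cB(MZ_a^\T X_a)\|_F^2\le C\omega/n$;

{\rm (iii)} $\langle B,MZ_a^\T X_a\rangle^2\le C(1+u)\|M\Sigma M^\T\|_2\|B\|_F^2/n$.

\noindent In {\rm (ii)} and {\rm (iii)}, $M$ is $p\times p$.
\end{lemma}

\begin{proof}
We argue conditionally. If $M\Sigma M^\T=0$, the left sides vanish almost surely. Otherwise we use the method of mixtures (de la Pe\~na, Klass and Lai, 2004). Each left side is $\|g\|^2$ for a vector $g=\sum_tG_t\varepsilon_t$ with predictable matrices $G_t$. Put $V=\sum_tG_t\Sigma G_t^\T$. By Condition 2, $E\exp(z^\T g-\nu z^\T Vz/2)\le1$ for every $z$. Integrating over $z\sim N\{0,(\nu\alpha)^{-1}I\}$, where $\alpha>0$, gives
\[
E\big[\det(I+V/\alpha)^{-1/2}\exp\{g^\T(V+\alpha)^{-1}g/(2\nu)\}\big]\le1 .
\]
By Markov's inequality, for any $\beta>0$,
\[
\pr\{\|g\|^2>2\nu(\beta+2\alpha u),\ \|V\|_2\le\alpha,\ \tr V\le\beta\}\le e^{-u}.
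\]

In case (i), $V=n_0^{-1}\|X_ae_j\|^2M\Sigma M^\T$. In case (ii), $V$ is the quadratic form on $\BB$ given by
\[
\Delta\mapsto n_0^{-1}\tr(X_a\Delta^\T M\Sigma M^\T\Delta X_a^\T).
\]
When the columns of $X_a$ are bounded, (\ref{col}) shows that its norm is at most $C\|M\Sigma M^\T\|_2/n$. Its trace is $n_0^{-1}\sum_i(M\Sigma M^\T)_{ii}\sum_{j\in N_i}\|X_ae_j\|^2\le C\tr(M\Sigma M^\T)/n$. In case (iii), $V$ is the value of this form at $B$. The three inequalities follow.
\end{proof}

The last lemma bounds the information that remains when the eigenvectors are unknown.

\begin{lemma}\label{lem4}
In the setting of Section A.2, $E\xi_{ti}^4\le Cp^2/T^2$ for all $t$ and $i$.
\end{lemma}

\begin{proof}
Write $Z'=ZQ_n=G\Lambda^{1/2}U^\T$, where $G$ is a $2n\times(p-n)$ standard Gaussian matrix independent of $U$. The matrix $Z-Z'$ is independent of $(G,U)$. Differentiation under the integral gives
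\[
\xi=E(Z\Sigma^{-1}\mid Z)=Z\sum_{j\le n}\mu_j^{-1}u_ju_j^\T+\xi',\qquad
\xi'=E(Z'U\Lambda^{-1}U^\T\mid Z').
\]
The elements of the first term are centred Gaussian variables with variance at most $1/\mu_n\le p/T$. It remains to treat $\xi'$.

As a function of $Z'$, $\xi'$ satisfies $\xi'(OZ'V)=O\xi'(Z')V$ for all orthogonal $O$ and all orthogonal $V$ that fix $u_1,\ldots,u_n$. Take $O=I$. Let $V$ also fix the rows of $Z'$, and reverse every direction orthogonal to these rows and to $u_1,\ldots,u_n$. Then $\xi'=\xi'V$, so the rows of $\xi'$ lie in the row space of $Z'$. The projection onto this space is $Z'^\T M^{-1}Z'$, where $M=Z'Z'^\T=G\Lambda G^\T$ is invertible almost surely. Since $Z'U\Lambda^{-1}U^\T Z'^\T=GG^\T$, we obtain
\[
\xi'=\xi'Z'^\T M^{-1}Z'=E(GG^\T\mid Z')\,M^{-1}Z'.
\]
The factor $\Lambda^{-1}$, which may be very large, has cancelled. Now $\|M^{-1}Z'\|_F^2=\tr M^{-1}$ and $E\|G\|_2^{16}\le Cp^8$. The inequalities of Jensen and Cauchy--Schwarz give
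\begin{equation}\label{xi4}
E\|\xi'\|_F^4\le E\{\|G\|_2^8(\tr M^{-1})^2\}\le Cp^4\{E(\tr M^{-1})^4\}^{1/2}.
\end{equation}

The reciprocal of $(M^{-1})_{11}$ is the squared distance from the first row of $G\Lambda^{1/2}$ to the span of the other rows. Given those rows, it is a Gaussian quadratic form whose matrix is positive semidefinite and differs from $\Lambda$ by a matrix of rank at most $2n-1$. By interlacing, the $j$-th eigenvalue of this form is at least $\mu_{3n+j-1}$, where $\mu_j=0$ for $j>p$. Grouping the terms in tens, we see that the squared distance is stochastically at least $\sum_{b\ge1}\gamma_b\chi_b$. Here $\gamma_b=\mu_{3n+10b-1}$, and the $\chi_b$ are chi-squared variables with ten degrees of freedom. We have $\sum_b\gamma_b\ge T(3n+8)/10\ge T/10$ and $E\chi_b^{-4}<\infty$. Convexity of $x\mapsto x^{-4}$ therefore gives $E\{(M^{-1})_{11}^4\}\le CT^{-4}$. Hence $E(\tr M^{-1})^4\le Cn^4T^{-4}$, and (\ref{xi4}) yields $E\|\xi'\|_F^4\le Cp^4n^2/T^2$.

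Finally, the law of $\xi'$ is invariant under the rotations $O$ and $V$ above. Thus $\xi'_{ti}$ is distributed as $\|Q_ne_i\|\,a^\T\xi'b$, where $a$ and $b$ are uniform unit vectors in $\mathbb R^{2n}$ and in the range of $Q_n$, independent of each other and of $\xi'$. Their fourth moments give
\[
E(\xi'_{ti})^4\le\frac{9\,E\|\xi'\|_F^4}{(2n)^2(p-n)^2}\le\frac{Cp^2}{T^2}. \qedhere
\]
\end{proof}

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Bai, J. (2009). Panel data models with interactive fixed effects. {\it Econometrica} {\bf 77}, 1229--1279.
\item Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. {\it Proc. Natl. Acad. Sci.} {\bf 117}, 30063--30070.
\item de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. {\it Ann. Probab.} {\bf 32}, 1902--1933.
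\item Fan, Q., Han, X., Pan, G. and Jiang, B. (2020). Large system of seemingly unrelated regressions: a penalized quasi-maximum likelihood estimation perspective. {\it Econometric Theory} {\bf 36}, 526--558.
\item Fornasier, M., Rauhut, H. and Ward, R. (2011). Low-rank matrix recovery via iteratively reweighted least squares minimization. {\it SIAM J. Optim.} {\bf 21}, 1614--1640.
\item Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. {\it J. Econometrics} {\bf 237}, 105498.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.
\item Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. {\it Biometrika} {\bf 103}, 889--903. arXiv:1502.07831.
\item Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. {\it Adv. Neural Inf. Process. Syst.} {\bf 28}.
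\item Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. {\it Bernoulli} {\bf 23}, 110--133.
\item Mohan, K. and Fazel, M. (2012). Iterative reweighted algorithms for matrix rank minimization. {\it J. Mach. Learn. Res.} {\bf 13}, 3441--3473.
\item Oberhofer, W. and Kmenta, J. (1974). A general procedure for obtaining maximum likelihood estimates in generalized regression models. {\it Econometrica} {\bf 42}, 579--590.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. {\it Econometrica} {\bf 74}, 967--1012.
\item Tan, L., Chiong, K. X. and Moon, H. R. (2021). Estimation of high-dimensional seemingly unrelated regression models. {\it Econometric Rev.} {\bf 40}, 830--851. arXiv:1811.05567.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}, 389--434.
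\item Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. {\it Ann. Statist.} {\bf 51}, 846--877. arXiv:2107.11002.
\item Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. {\it J. Am. Statist. Assoc.} {\bf 57}, 348--368.
\item Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. {\it Biometrika} {\bf 108}, 469--489. arXiv:1811.10197.
\end{description}

\end{document}
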